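# Scheduling of Multiple Sensors with Resumable Packets: A Square-Root Law for Spare Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several unstable linear processes are estimated remotely over lossless slotted channels. Each local estimate occupies a sensor-dependent number of slots, and a paused transmission can be resumed. We ask how many channels are needed to match the best schedule that uses $M$ channels only on average. In the worst case over packet lengths, the answer is $M+\Theta(\sqrt M)$. For any number of sensors and any lengths, $O_\varepsilon(\sqrt M)$ spare channels bring the average estimation error within a factor $1+\varepsilon$ of this benchmark. The factor is $1$ when the error is convex in the age of the estimate, as it is for scalar processes. With fewer than $\sqrt M/15-1/3$ spare channels, the ratio is unbounded for scalar processes with widely spread packet lengths. Both results follow from a density theorem for peak-age constraints. Two examples illustrate the analysis.

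**Keywords:** Sensor scheduling, packet length, preemption, peak age, windows scheduling.

## 1. INTRODUCTION

A wireless estimation network is commonly dimensioned by adding up duty cycles. A sensor that sends a packet of $d$ slots every $T$ slots is charged $d/T$ of a channel. The network, however, must respect its bandwidth in every slot. The difference matters most for unstable processes, where a short delay multiplies the estimation error.

Shi and Zhang (2012) and Han et al. (2017) scheduled several processes with one-slot packets. Wu et al. (2016) introduced unequal packet lengths and showed that an optimal policy is *consistent*: it never interrupts a transmission. In their model, an interruption discards the fragments already sent. Resumable transmissions were studied for the age of information by Zhou and Saad (2019). Zhao et al. (2025) showed that switching between sources can help, and obtained constant-factor guarantees for linear costs on one channel. Mukherjee et al. (2026) derived an index heuristic for uninterrupted transmissions from the average-bandwidth relaxation of Whittle (1988).

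Hard limits on the age have been studied through the sum of the duty cycles, called the *density*. For one-slot packets, density $5/6$ always fits on one channel (Kawamura, 2024), and density $M$ fits on $M+O(\log M)$ channels (Bar-Noy and Ladner, 2003). For uninterrupted packets of arbitrary lengths, no function of the density bounds the number of channels (Bar-Noy et al., 2012). The resumable version arises in real-time databases (Xiong et al., 2008). The half-half rule of that literature sends one update in every half of the permitted age, which gives $\lceil2M\rceil$ channels. We know of no earlier bound of the form $(1+o(1))M$ that holds for all lengths.

This leaves a question about the model of Wu et al. (2016). If the estimator keeps its fragments, how much bandwidth do unequal packet lengths still cost? We determine the order of this cost.

1) We prove that every set of peak-age constraints of density $M\ge1$ can be met on $M+O(\sqrt M)$ channels. The constant does not depend on the number of sensors or on their lengths. Consequently, $O_\varepsilon(\sqrt M)$ spare channels match the relaxed estimation error within a factor $1+\varepsilon$, and without loss for convex costs.

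2) We prove that $\Omega(\sqrt M)$ spare channels can be necessary, although the channels are deterministic. Arbitrary packet lengths therefore raise the worst-case overhead from at most logarithmic to exactly square-root order.

Section 2 describes the model, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The two longer proofs are in the Appendix.

*Notation:* $\mathbb N$ is the set of nonnegative integers, $\operatorname{Tr}$ is the trace, and $x_+=\max(x,0)$. Probability and expectation are $\mathbb P$ and $\mathbb E$. For a real interval $I$ of length $|I|$, we write $\|\phi\|_I=(|I|^{-1}\int_I|\phi|^2)^{1/2}$.

## 2. SYSTEM SETUP AND PROBLEM FORMULATION

There are $n$ independent processes,
$$x^{(i)}_{k+1}=A_ix^{(i)}_k+w^{(i)}_k,\qquad y^{(i)}_k=C_ix^{(i)}_k+v^{(i)}_k .$$
The noises are independent, white and Gaussian, with covariances $Q_i\succeq0$ and $R_i\succ0$. As in Wu et al. (2016), $A_i$ is unstable, $(A_i,\sqrt{Q_i})$ is stabilizable, and $(A_i,C_i)$ is detectable. Sensor $i$ runs a steady-state Kalman filter with error covariance $\overline P^{(i)}$.

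If the newest local estimate at the remote estimator has age $\tau$, the mean square error is
$$f_i(\tau)=\operatorname{Tr}h_i^\tau(\overline P^{(i)}),\qquad h_i(X)=A_iXA_i^T+Q_i .$$
Since $h_i(\overline P^{(i)})\succeq\overline P^{(i)}$ (Shi and Zhang, 2012, Lemma 3.1), $f_i$ is nondecreasing. It is unbounded because the noise excites the unstable modes. Its increments are $\operatorname{Tr}[A_i^\tau(h_i(\overline P^{(i)})-\overline P^{(i)})(A_i^T)^\tau]$. Hence $f_i$ is convex if $A_i^TA_i\succeq I$, and in particular for scalar processes.

Slot $k$ is the time interval $[k,k+1)$. A *transmission* of sensor $i$ is a set of $d_i$ slots, not necessarily consecutive. Its $j$-th transmission starts at time $\alpha_j$, ends at time $\beta_j\le\alpha_{j+1}$, and carries the local estimate of time $\alpha_j$. The age is therefore
$$\tau^{(i)}_k=k-\alpha_j\qquad(\beta_j\le k<\beta_{j+1}).$$
Before the first delivery we set $\tau_k^{(i)}=d_i+k$, so the age is always at least $d_i$.

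An unused slot in $[\alpha_j,\beta_j)$ is a *pause*. A schedule without pauses is *consistent*. Channels may be idle, so abandoned transmissions need not be modelled.

Let $\gamma_k^{(i)}\in\{0,1\}$ indicate whether sensor $i$ uses slot $k$. The cost of a schedule $\theta$ is
$$J(\theta)=\limsup_{H\to\infty}\frac1H\sum_{k=0}^{H-1}\sum_{i=1}^nf_i(\tau_k^{(i)}).$$
Let $J^*(m)$ be its infimum over schedules *on $m$ channels*, meaning $\sum_i\gamma_k^{(i)}\le m$ for every $k$. Let $J_{\rm av}(M)$ be its infimum under the relaxed constraint
$$\limsup_{H\to\infty}\frac1H\sum_{k=0}^{H-1}\sum_{i=1}^n\gamma^{(i)}_k\le M. \tag{1}$$

**Problem 2.1.** How many spare channels $m-M$ make $J^*(m)$ comparable to $J_{\rm av}(M)$ for all processes and all packet lengths?

## 3. MAIN RESULTS

We first reduce Problem 2.1 to a feasibility problem, and then determine the number of channels that this problem requires.

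### 3.1 Peak-Age Formulation

A *demand* is a finite list of integer pairs $(d_i,T_i)$ with $1\le d_i\le T_i$. Its *density* is $\sum_iu_i$, where $u_i=d_i/T_i$. A sensor that transmits without pauses every $T_i$ slots has average cost
$$\bar f_i(T_i)=\frac1{T_i}\sum_{a=d_i}^{d_i+T_i-1}f_i(a).$$

A schedule *meets* the demand if $\tau_k^{(i)}\le T_i+d_i-1$ for all $i$ and all large $k$. Equivalently, each sensor transmits infinitely often and eventually satisfies
$$\beta_{j+1}-\alpha_j\le T_i+d_i. \tag{2}$$
This forces $\alpha_{j+1}-\alpha_j\le T_i$. The density is therefore a lower bound on the number of channels.

**Lemma 3.1.**

(a) *If $\theta$ satisfies (1) and $J(\theta)<\infty$, there is a demand of density at most $M+1$ with $\sum_i\bar f_i(T_i)\le J(\theta)$.*

(b) *If a demand of density at most $M$ cannot be met on $m$ channels, then $J^*(m)/J_{\rm av}(M)$ is unbounded over scalar unstable processes with its packet lengths.*

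**Proof:** (a) Pass to a sequence of horizons along which the delivery rate of each sensor converges, say to $\lambda_i$. Then $\lambda_i\le1/d_i$ and $\sum_id_i\lambda_i\le M$. For any integer $T\ge1$, monotonicity gives
$$f_i(\tau)\ge f_i(d_i+T)-\sum_{a=d_i}^{d_i+T-1}\big(f_i(d_i+T)-f_i(a)\big)\mathbf 1\{\tau=a\}\qquad(\tau\ge d_i).$$
Each age occurs at most once between successive deliveries. The lower limit of the average cost of sensor $i$ is thus at least $L_{i,T}(\lambda_i)$, where
$$L_{i,T}(\lambda)=f_i(d_i+T)-\lambda T\big(f_i(d_i+T)-\bar f_i(T)\big).$$
In particular $\lambda_i>0$, since $f_i$ is unbounded. The function $L_{i,T}$ is affine and nonincreasing. It equals $\bar f_i(T)$ at $1/T$ and $\bar f_i(T+1)$ at $1/(T+1)$.

Put $N_i=\lfloor1/\lambda_i\rfloor\ge d_i$. Minimize $\sum_iL_{i,N_i}(z_i)$ subject to $1/(N_i+1)\le z_i\le1/N_i$ and $\sum_id_iz_i\le M$. The minimum is at most $J(\theta)$. At an optimal vertex, at most one coordinate lies strictly between its bounds. Raising it to its upper bound does not increase the objective and adds at most $1$ to the density. Take $T_i=1/z_i$.

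(b) Let the state record, for every sensor, its age and the age and fragment count of any unfinished transmission. Only finitely many states obey the age limits, say fewer than $H_0$. Suppose a schedule on $m$ channels obeyed the limits at $H_0$ consecutive times. A state would then recur, and repeating the intervening slots would meet the demand. So some limit is violated in every $H_0$ consecutive times.

Take $A_i=a\ge2$, $C_i=1$ and $Q_i=R_i=a^{-2(T_i+d_i-1)}$. Then $Q_i/2\le\overline P^{(i)}\le Q_i$, and
$$\tfrac12Q_ia^{2\tau}\le f_i(\tau)\le2Q_ia^{2\tau}.$$
Periodic transmission gives $J_{\rm av}(M)\le2n$, whereas $J^*(m)\ge a^2/(2H_0)$. Let $a\to\infty$. ∎

### 3.2 The Square-Root Law

**Theorem 3.2.** *Sufficiency. For every $\varepsilon\in(0,1]$ there is a constant $c_\varepsilon$ such that every demand of density at most $M$, where $M\ge1$, is met by a periodic schedule on at most $M+c_\varepsilon\sqrt M$ channels.*

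*Moreover, sensor $i$ makes one transmission inside each of a sequence of windows of $W_i$ slots, repeated with period $p_i$, where*
$$d_i\le W_i\le p_i,\qquad \frac{T_i}{1+\varepsilon}\le p_i\le T_i-2(W_i-d_i). \tag{3}$$

**Proof:** See Appendix A.1. ∎

**Theorem 3.3.** *Necessity. Let $M$ be a positive integer and $n=2M$. The demand*
$$d_i=(2n)^{2i},\qquad T_i=2d_i\qquad(i=1,\dots,n)$$
*has density $M$. Every schedule that meets it needs at least $M+\sqrt M/15-1/3$ channels.*

**Proof:** See Appendix A.2. ∎

The square root appears because sensors on widely separated time scales behave almost like independent coin tosses. A scheduler can suppress the resulting fluctuations by pausing. Each pause, however, makes an estimate older on arrival, and must be paid for by transmitting more often.

We can now answer Problem 2.1.

**Theorem 3.4.** *Estimation error. Let $M$ be a positive integer and $\varepsilon\in(0,1]$.*

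1. *If $m\ge M+(2c_\varepsilon+1)\sqrt M$, every system of Section 2 satisfies $J^*(m)\le(1+\varepsilon)J_{\rm av}(M)$. If all $f_i$ are convex, then $J^*(m)\le J_{\rm av}(M)$.*
2. *If $m<M+\sqrt M/15-1/3$, then $J^*(m)/J_{\rm av}(M)$ is unbounded over systems of $2M$ scalar unstable processes with the lengths of Theorem 3.3.*

**Proof:** Take any schedule of finite cost satisfying (1). Apply Lemma 3.1(a) and then Theorem 3.2. This uses at most $M+1+c_\varepsilon\sqrt{M+1}\le m$ channels.

The cost of sensor $i$ is at most the average of $f_i$ over $\{W_i,\dots,W_i+p_i-1\}$. By (3), this set lies in $\{d_i,\dots,d_i+T_i-1\}$. The average is therefore at most $(T_i/p_i)\bar f_i(T_i)\le(1+\varepsilon)\bar f_i(T_i)$.

The smaller set is obtained by deleting $W_i-d_i$ points from each end of the larger one, and possibly more points from the top. The first deletion does not increase the average of a convex function. The second does not increase the average of a nondecreasing function. So for convex $f_i$ the cost is at most $\bar f_i(T_i)$. Taking the infimum over the initial schedule proves part 1.

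Part 2 follows from Theorem 3.3 and Lemma 3.1(b). ∎

**Remark 3.5.** Pauses are essential. Suppose $d_{i+1}\ge T_i+d_i-1$ for all $i$. If a consistent schedule meets the demand, every sufficiently late transmission of sensor $i+1$ contains a whole transmission of sensor $i$. The schedule then needs $n$ channels, however small the density. This obstruction is known from Bar-Noy et al. (2012).

Theorem 3.2 also shows that light sensors of arbitrary lengths can almost fill a single channel.

**Corollary 3.6.** *There is an absolute constant $c$ such that every demand with $\max_iu_i\le\eta$ and density at most $1-c\eta^{1/3}$ can be met on one channel.*

**Proof:** By enlarging $c$, we may assume that $\eta$ is small. Put $K=\lceil\eta^{-2/3}\rceil$ and
$$T_i'=\lfloor T_i/K\rfloor-d_i\ge(1-2K\eta)T_i/K\ge d_i .$$
If $c\ge c_1+4$, the demand $(d_i,T_i')$ has density at most $K-c_1\sqrt K$, so it can be met on $K$ channels. Replace every slot by $K$ slots of one channel. Then $\beta_{j+1}-\alpha_j\le K(T_i'+d_i)\le T_i$, which gives (2). ∎

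## 4. NUMERICAL EXAMPLES

First let $d=(1,2)$ and $T=(2,4)$, so the density is $1$. Sensor 1 must use at least one of any two consecutive slots. On one channel, two successive transmissions of sensor 2 then span at least $7$ slots, while (2) allows $6$. A spare channel is needed even with pauses.

Next let $d=(2,8,32,128,512)$ and $T_i=2d_i$, so the density is $2.5$.

| Type of schedule | Channels needed |
|---|---|
| Best consistent schedule (Remark 3.5) | 5 |
| Half-half rule, with load $5\cdot\frac23$ | 4 |
| Best schedule with pauses | 3 |

To attain three channels, let each sensor $i\le3$ transmit when $k\bmod2d_i<d_i$. In every $64$ slots, at least two channels remain free in $32$ slots, and exactly one in $24$ slots. Sensors 4 and 5 can thus receive $44$ slots each. Sensor 4 gets $132\ge128$ slots in each window of $192$, and sensor 5 gets $528\ge512$ in each window of $768$. Both satisfy (2).

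For the scalar processes in the proof of Lemma 3.1(b), this schedule costs at most $10$. That proof also applies to consistent schedules. It shows that the best consistent cost on four channels tends to infinity with $a$.

## 5. CONCLUSION

For lossless channels and resumable transmissions, enforcing an average bandwidth of $M$ in every slot costs $\Theta(\sqrt M)$ spare channels in the worst case. Consistent schedules admit no bound in terms of $M$ alone.

We have not optimized the constants, and the schedules constructed may have very long periods. The lower bound uses geometrically growing packet lengths. The correct order when the ratio of the lengths is bounded remains open, as does the best exponent in Corollary 3.6.

## Appendix A. PROOFS

The construction borrows four standard devices: rounding periods to a grid (as in Gąsieniec et al., 2017), the wrap-around rule (McNaughton, 1959), priority to short periods (Liu and Layland, 1973), and scheduling by network flow (Horn, 1974). The main additional step is a bound on the load fluctuation in *every* time interval. A long-run bound would not protect a peak age.

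We use the following inequality of Montgomery and Vaughan (1974). If the real numbers $\xi_r$ are pairwise at least $\Delta>0$ apart, then for all complex $a_r$ and every interval $I$,
$$\Big\|\sum_ra_re^{2\pi\mathrm i\xi_rt}\Big\|_I^2\le\Big(1+\frac1{\Delta|I|}\Big)\sum_r|a_r|^2. \tag{A.1}$$

For an integer $g\ge2$, define the grid
$$\mathcal P(g)=\{2^ea:\ e,a\in\mathbb N,\ g\le a<2g\}.$$
Each interval $(y/2,y]$ contains at most $g$ grid points. Consecutive grid points $p'<p$ satisfy $1/(2g)<(p-p')/p'\le1/g$.

**Lemma A.1.** *Local fluctuation. For each $p$ in a finite subset of $\mathcal P(g)$, let $\phi_p$ be a real function of period $p$ with mean zero, $|\phi_p|\le1$, and total variation at most $2$ per period. Suppose the mean squares of these functions sum to at most $3g^2$. Then they can be translated so that, for every interval $I$,*
$$\Big\|\sum_{p\le|I|}\phi_p\Big\|_I=O(g),$$
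*with an absolute implied constant.*

**Proof:** Choose the translations in increasing order of $p$. The long-run mean of the product of $\phi_p$ with the sum of its predecessors averages to zero over translations of $\phi_p$. Choose a translation that makes it nonpositive. Every initial sum then has long-run mean square at most $3g^2$.

Fix $I$ and split the periods into two ranges.

1) *Periods $p\le|I|/g$.* Take two such periods $p'=2^{e'}a'\le p=2^ea$. Since $e'\le e$, the product $\phi_p\phi_{p'}$ has period $a'p$. The function $\phi_{p'}$ has an antiderivative bounded by $p'$. On any interval $I'$ of length at most $a'p$, integration by parts gives
$$\Big|\int_{I'}\phi_p\phi_{p'}\Big|\le p'(2+2a')\le4gp'.$$
Remove whole periods of the product from $I$. It follows that $\int_I\phi_p\phi_{p'}$ differs from $|I|$ times its long-run mean by at most $8gp'\le8g\sqrt{pp'}$. Since $\sum_{p\le y}\sqrt p=O(g\sqrt y)$, we obtain
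$$\Big\|\sum_{p\le|I|/g}\phi_p\Big\|_I^2\le3g^2+\frac{8g}{|I|}\Big(\sum_{p\le|I|/g}\sqrt p\Big)^2=O(g^2).$$

2) *Periods $|I|/g<p\le|I|$.* Divide these into bands $(y/2,y]$, where $y=2^{-j}|I|$ and $0\le j\le\log_2g$. Each band has at most $g$ periods. By the variation bound, the $h$-th Fourier coefficient of $\phi_p$ has modulus at most $1/|h|$.

The harmonics $|h|>g$ of one function have mean square at most $2/g$ over a period, hence at most $4/g$ over $I$. Their contribution to the norm of a band is at most $2\sqrt g$.

For fixed $h$ with $1\le|h|\le g$, the frequencies $h/p$ in a band are at least $|h|/(2gy)$ apart. By (A.1), the sum of the $h$-th harmonics has norm at most
$$\Big[\Big(1+\frac{2g\,2^{-j}}{|h|}\Big)\frac g{h^2}\Big]^{1/2}\le\frac{\sqrt g}{|h|}+\frac{\sqrt2\,g\,2^{-j/2}}{|h|^{3/2}}.$$
Summing over $h$ and $j$ gives $O(\sqrt g\log^2g+g)=O(g)$. ∎

### A.1 Proof of Theorem 3.2

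Windows satisfying (3) give ages at most $W_i+p_i-1\le T_i+d_i-1$. It therefore suffices to construct such windows and serve them. Put
$$N=\lceil20/\varepsilon\rceil,\qquad G=\max\{N^2,\lceil\sqrt M\rceil\}.$$
Implied constants below depend only on $\varepsilon$. We show that the number of channels exceeds the density by $O(G)$.

**Step 1: Short periods and nearly full channels.** For each value $T<4G$, take the sensors with $T_i=T$. Lay intervals of lengths $d_i$ end to end around a circle of $T$ slots. The number of channels used is the density of these sensors, rounded up.

Give every other sensor with $u_i>1-4/G$ its own channel. There are at most $2M$ such sensors. In both cases take $W_i=d_i$ and $p_i=T_i$. The total excess is at most $4G+8M/G\le12G$.

From now on, we consider only the remaining sensors. They satisfy $T_i\ge4G$ and $u_i\le1-4/G$. Number them so that $T_1\le T_2\le\cdots$.

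**Step 2: Tiers and periods.** Define
$$\sigma_i=\min(u_i,1-u_i),\quad V_i=\sum_{j>i}\sigma_j,\quad l_i=\lfloor\log_2(1+V_i/G)\rfloor,\quad\delta_i=\frac{3^{-l_i}}N.$$
*Tier* $l$ consists of the sensors with $l_i=l$. Their $\sigma_i$ sum to at most $2^lG+1/2$, so
$$\sum_i\delta_i\sigma_i=O(G). \tag{A.2}$$
A nonempty tier has $2^l\le G+1$, because $V_i\le M\le G^2$.

Call a sensor *light* if $u_i\le1/2$ and *heavy* otherwise. The light sensors of tier $l$ form a *family* with grid parameter $g=\lceil\sqrt{2^lG}\rceil$. All heavy sensors form one more family, with $g=G$. Each family has $N\le g\le G+1$ and density at most $g^2+1/2$. Summing a geometric series gives
$$\sum_{\text{families}}g=O(G). \tag{A.3}$$

For a sensor in a family with parameter $g$, set
$$r_i=d_i+2\delta_i\sigma_iT_i,\qquad s_i=2\delta_i\sigma_iT_i+\delta_iT_i\mathbf 1\{i\text{ light}\}+2 .$$
Let $p_i$ be the largest point of $\mathcal P(g)$ not exceeding $T_i-2s_i$. It exists because $s_i\le2T_i/N+2$ and $T_i\ge4G$. The grid spacing gives
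$$p_i\ge T_i-2s_i-T_i/g\ge(1-6/N)T_i\ge\max\{0.7,(1+\varepsilon)^{-1}\}\,T_i. \tag{A.4}$$

We also have
$$d_i+s_i\le p_i. \tag{A.5}$$
For a light sensor, this follows from $d_i+s_i<0.7T_i$. For a heavy sensor, by (A.4) it suffices that $\sigma_i\ge6\delta_i\sigma_i+6/T_i+1/G$. This holds since $6\delta_i\le0.3$, $T_i\ge4G$ and $\sigma_i\ge4/G$.

Put $\mu_i=r_i/p_i$. Then $u_i\le\mu_i\le2u_i$, and
$$\mu_i-u_i=\frac{r_i-d_i}{p_i}+u_i\frac{T_i-p_i}{p_i}=O(\delta_i\sigma_i+u_i/g).$$
Here we used $\sigma_i=u_i$ for light sensors. The $\mu_i$ of a family sum to at most $3g^2$. By (A.2) and (A.3),
$$\sum_i\mu_i\le\sum_iu_i+O(G). \tag{A.6}$$

**Step 3: Requested rates.** A *class* consists of the sensors of one family that share a period $p$. In each class, lay real intervals of lengths $r_i$ end to end, in index order, around a circle of circumference $p$.

For a heavy sensor, let $\chi_i(t)$ be the periodic indicator of its interval. For a light sensor, let $\chi_i$ be that indicator averaged over shifts in $[0,\delta_ip]$. In both cases $0\le\chi_i\le1$, the mean is $\mu_i$, and each period contains one pulse of integral $r_i$.

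The averaging is the same throughout a class. So the sum of $\chi_i$ over any initial segment of a class is an integer plus the indicator of one arc, possibly averaged. After its mean is subtracted, this sum is bounded by $1$ and has variation at most $2$ per period. Its mean square is at most the sum of the corresponding $\mu_i$. We may therefore apply Lemma A.1 to each family, rotating each class as a whole.

Let $Z_i=\sum_{j\le i}(\chi_j-\mu_j)$, and let $I$ be an interval with $|I|\le T_i/2$. By (A.4), a class of period at most $|I|$ contains only sensors with $T_j<T_i$. Such classes appear in $Z_i$ in full, and Lemma A.1 bounds their sum in each family.

Every other class appearing in $Z_i$ has period in $(|I|,T_i]$. A family has at most $g(1+\log_2(T_i/|I|))$ such classes, each contributing at most $1$ in absolute value. By (A.3), there is a constant $K_0$ depending only on $\varepsilon$ such that
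$$\|Z_i\|_I\le K_0G(1+l_i)\qquad\text{whenever }\ \delta_ip_i\le|I|\le T_i/2. \tag{A.7}$$

**Step 4: Removing overloads.** Choose a constant $K\ge1$ so large that
$$\frac{K_0^2(1+l)^2}{(K+2^l-1)^2}\le\frac{3^{-l}}N\qquad\text{for all }l\in\mathbb N.$$
This is possible because $(1+l)^2(3/4)^l\to0$. Put
$$m_1=\Big\lceil\sum_j\mu_j+KG\Big\rceil,\qquad b_j=u_j-\sigma_j,\qquad Y_i(t)=\sum_{j\le i}\chi_j(t)+\sum_{j>i}b_j .$$

At time $t$, let $i^*$ be the largest index with $Y_{i^*}(t)\le m_1$. It exists since $Y_0\le m_1$. Serve each sensor $j\le i^*$ at rate $\chi_j(t)$. Serve each sensor $j>i^*$ at rate $b_j\chi_j(t)$, and call it *throttled*. The total rate is at most $m_1$.

Since $b_j\le\mu_j-\sigma_j$, we have $Y_i\le Z_i+\sum_j\mu_j-V_i$. If sensor $i$ is throttled, then $Y_i(t)>m_1$, and hence
$$Z_i(t)>KG+V_i\ge(K+2^{l_i}-1)G.$$
By Chebyshev's inequality, sensor $i$ is throttled during at most a fraction $\delta_i$ of every interval allowed in (A.7). It follows that every pulse receives service at least $d_i$:

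- A light pulse is a superposition of uniform densities on intervals of length $\delta_ip_i$. Its service is at least $(1-\delta_i)r_i=(1-\delta_i)(1+2\delta_i)d_i\ge d_i$.
- A heavy pulse is an interval whose two halves have lengths in $(T_i/4,T_i/2]$. Throttling lowers its rate by $1-b_i=2\sigma_i$. Its service is at least $r_i-2\delta_i\sigma_ir_i\ge d_i$, since $r_i\le T_i$.

**Step 5: Whole slots.** Enlarge the support of each pulse to a window of whole slots. Since $p_i$ is an integer, all windows of sensor $i$ have the same length $W_i$, with $d_i\le W_i\le d_i+s_i$. By (A.5) they are disjoint. The definition of $p_i$, together with (A.4) and (A.5), gives (3).

Work cyclically over a common multiple of the periods. Form a network with three kinds of arcs:

- from a source to each window of sensor $i$, with capacity $d_i$;
- from each window to each of its slots, with capacity $1$;
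- from each slot to a sink, with capacity $m_1$.

Integrate the rates of Step 4 over slots, and scale the service of each window down to $d_i$. This gives a fractional flow saturating all source arcs. The capacities are integers, so an integral flow does the same. Repeating it periodically gives a schedule on $m_1$ channels with one transmission in every window.

By Step 1 and (A.6), the total number of channels is at most $M+O(G)=M+O(\sqrt M)$. ∎

### A.2 Proof of Theorem 3.3

Suppose the demand is met on $m=M+\Delta$ channels, where necessarily $\Delta\ge0$. Discard an initial stretch of time, so that (2) always holds. Put $B=2n$, so $d_i=B^{2i}$. Choose $k$ uniformly from $\{0,\dots,H-1\}$, where $H\to\infty$ through multiples of $B^{2n+1}$. We compare the number of pauses that the schedule can afford with the number that it needs.

**Step 1: Pauses consume bandwidth.** Let $\pi_j=\beta_j-\alpha_j-d_i$ be the number of pauses in the $j$-th transmission of sensor $i$. By (2),
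$$\alpha_j-\alpha_{j-1}\le2d_i-\pi_j. \tag{A.8}$$
Sum this over the transmissions that start before $H$. The left sides add up to $H+O(1)$, and the terms $2d_i$ add up to $2H\,\mathbb E\gamma_k^{(i)}+O(1)$. Hence
$$\mathbb P(k\text{ is a pause of sensor }i)\le2\,\mathbb E\gamma^{(i)}_k-1+o(1).$$
Summing over $i$, the expected number of paused sensors is at most $2m-n+o(1)=2\Delta+o(1)$.

**Step 2: Time scales are almost independent.** An *$i$-block* is an interval $[aB^{2i-1},(a+1)B^{2i-1})$ with $a\in\mathbb N$. Set $U_i=1$ if the $i$-block containing $k$ lies inside some interval $[\alpha_j,\alpha_j+d_i)$ of sensor $i$. Otherwise set $U_i=0$.

When $U_i=1$, sensor $i$ is either transmitting or paused. At most $m$ sensors transmit, so Step 1 gives
$$\mathbb E\Big(\sum_iU_i-m\Big)_+\le2\Delta+o(1). \tag{A.9}$$

An $(i+1)$-block has length $Bd_i$ and consists of $B^2$ $i$-blocks. By (A.8), its first $(B-2)d_i$ slots contain at least $B/2-1$ starts of sensor $i$. The corresponding intervals $[\alpha_j,\alpha_j+d_i)$ are disjoint and lie in the block. Each contains at least $B-1$ whole $i$-blocks.

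The variables $U_{i+1},\dots,U_n$ are constant on $(i+1)$-blocks. Therefore
$$\mathbb P(U_i=1\mid U_{i+1},\dots,U_n)\ge\frac{(B/2-1)(B-1)}{B^2}\ge\frac12-\frac1n .$$
Revealing $U_n,\dots,U_1$ in turn shows that $\sum_iU_i$ stochastically dominates a binomial variable with parameters $n$ and $1/2-1/n$.

**Step 3: Comparison.** Let $X$ be binomial with parameters $n$ and $1/2$. It can be coupled to dominate the binomial variable of Step 2, with expected difference $1$. Since $m=n/2+\Delta$,
$$\mathbb E\Big(\sum_iU_i-m\Big)_+\ge\mathbb E(X-n/2)_+-\Delta-1. \tag{A.10}$$

The variable $S=2X-n$ is symmetric, with $\mathbb ES^2=n$ and $\mathbb ES^4\le3n^2$. By Hölder's inequality,
$$\mathbb E(X-n/2)_+=\frac14\,\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{4(\mathbb ES^4)^{1/2}}\ge\frac14\sqrt{\frac n3}=\sqrt{\frac M{24}}>\frac{\sqrt M}5 .$$
Combining (A.9) and (A.10) and letting $H\to\infty$ gives $3\Delta\ge\sqrt M/5-1$. Thus $m\ge M+\sqrt M/15-1/3$. ∎
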